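# The Least Number of Probes in a Retrial Supermarket Model with Busy-or-Idle Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the retrial supermarket model of Li, Wang, Lui and Wang, Poisson customers probe $N$ servers without waiting room until they find an idle one. We ask how many probes per customer are needed at load $\rho<1$ under the best decentralized protocol. Customers may use a common clock, private randomness and any schedule. A probe reveals only whether a server is busy, and the first idle server found is taken.

For exponential service the infimum is exactly $1/(1-\rho)$, which the original scheme approaches. For constant service it tends to $\rho^{-1}\ln\frac1{1-\rho}$ as $N\to\infty$. Our main result concerns service times with $k\ge2$ values forming a badly approximable vector. The optimum then has exact order $(1-\rho)^{-(k-1)/(k+1)}$ as $\rho\to1$, uniformly in $N$, whereas every protocol without a common clock needs at least order $1/(1-\rho)$. The optimal order is attained by retrying on a quasicrystalline timetable.

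## 1 Introduction

In a retrial queue, servers stay occupied only because blocked customers keep asking for them; see Artalejo and Gómez-Corral [1]. Li, Wang, Lui and Wang [11] combined this mechanism with randomized load balancing. Their customers probe $d_1$ random servers on arrival and $d_2$ random servers at each retrial, and retrials occur at rate $\theta$. Their numerical examples show shorter orbits as these parameters grow, but do not charge for probes. This leaves open how many probes are needed, and whether another retrial rule would need far fewer.

Several works study related questions. Coffman, Gilbert and Kogan [3] optimized the redialing times of one caller. Greenberg and Wolff [8] showed, in Markovian queues, that assuming returning customers see time averages gives a bound on performance. Cuesta et al. [4] compared sequential uniform probing with power-of-$d$ routing in exponential loss systems. For a central dispatcher, Gamarnik, Tsitsiklis and Zubeldia [7] bounded the delay under message and memory constraints, and van der Boor, Borst and van Leeuwaarden [14] bounded the throughput of exponential servers at a given message rate.

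The closest optimality results concern the static problem of filling a hash table. Yao [15] proved that greedy open addressing needs asymptotically $\rho^{-1}\ln\frac1{1-\rho}$ probes per key at load $\rho$. Farach-Colton, Krapivin and Kuszmaul [6] settled the worst-case and non-greedy versions without reordering. In a queue, places are vacated at random times, so a protocol must also decide when to probe.

This paper makes three contributions, all for the protocols defined in Section 2.

1. We find the optimal cost for exponential service, and its many-server limit for constant service (Theorems 1 and 2). The latter is a queueing counterpart of Yao's theorem.
2. For $k\ge2$ badly approximable service values, we prove a heavy-traffic lower bound of order $(1-\rho)^{-(k-1)/(k+1)}$. Without a common clock the bound rises to order $1/(1-\rho)$, and this case includes the scheme of [11] (Theorem 3).
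3. We construct a protocol matching the first of these bounds within a constant factor, with mean orbit size $O(1/(1-\rho))$ per server (Theorems 4 and 5). In particular, the logarithm that is necessary for one service value disappears for two or more.

For example, with two service times in ratio $1:\sqrt2$, the best possible order is $(1-\rho)^{-1/3}$.

The construction uses some known ingredients. The timetable is built from a cut-and-project set in the sense of Meyer [12], and its gaps are bounded by a classical transference argument [2]. Irrational rotations have been used before to spread scheduled visits evenly, for example in [9]; here the purpose is to predict service completions. Our levels of reserve customers resemble the levels of funnel hashing [6], and their overflow obeys a recursion of Derrida–Retaux type [5].

Section 2 defines the model, and Section 3 treats exponential and constant service. Sections 4 and 5 prove the lower and upper bounds for finitely many service values. Section 6 concludes.

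## 2 A Retrial Supermarket Model with General Protocols

In this section we define protocols and their cost, and record a formula used in all the lower bounds.

### 2.1 Model description

Customers arrive on $[0,\infty)$ as a Poisson process of rate $\rho N$ to an initially empty system. Write $\delta=1-\rho$. Each server has its own independent sequence of i.i.d. service times. Their common law has mean one and is either exponential or bounded. A server is *busy at $t$* if a service begun before $t$ ends after $t$, and *idle* otherwise.

A *plan* is a sequence $\pi=((t_n,i_n))_{n\ge1}$ of times and servers, where $t_1\le t_2\le\cdots\to\infty$ and $t_1$ is no earlier than the arrival time. The customer probes server $i_n$ at time $t_n$, in order, until it finds an idle server. It is then *admitted* to service and makes no more probes. Until then it is in orbit.

A *protocol* assigns a law of plans to each arrival time, and customers draw their plans independently. The protocol may depend on $N$, $\rho$ and the service law. Since an unadmitted customer has heard only "busy", drawing the plan in advance loses no generality.

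We require each fixed instant to belong almost surely to no customer's plan. Thus different customers never probe simultaneously; priorities can be implemented by small random offsets. A protocol is *clockless* if the law of the plan, with times measured from arrival, does not depend on the arrival time.

Let $X(T)$ and $A(T)$ count the probes and admissions in $[0,T]$. A protocol is *stable* if $\mathbb EA(T)/T\to\rho N$. Its *cost* is
$$\limsup_{T\to\infty}\frac{\mathbb EX(T)}{\rho NT}.$$
Let $\kappa_N(\rho)$ be the infimum of the costs of stable protocols. If $y_i(t)$ is the probability that server $i$ is idle at $t$, stability and Wald's identity give
$$\sum_{i=1}^N\int_0^Ty_i(t)\,dt=\delta NT+o(T).\tag{1}$$

The scheme of [11, Section 2.1] uses orbit sizes to choose among the idle servers found and to choose an orbit. All its probes are uniform, so these choices do not affect the law of the system once server labels are ignored. It may therefore take the first idle server in each batch. Omitting the rest of that batch gives a clockless protocol with no more probes. Hence our lower bounds apply to that scheme for all $d_1,d_2,\theta$.

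### 2.2 A tagged customer

The customers' plans form a Poisson process $\eta$, whose intensity we call $\nu$. For a fixed plan $\pi$, let $G_n(\pi)$ be the event that server $i_r$ is busy at $t_r$ for every $r<n$.

**Lemma 1.** *Let $F_{i,t}$ be a measurable family of events. Count the customers who make an $n$th probe and for whom $F_{i_n,t_n}$ occurs in the system with that customer deleted. The mean of this count is*
$$\int\mathbb P\big(G_n(\pi)\cap F_{i_n,t_n}\big)\,\nu(d\pi).$$

**Proof.** A customer affects nobody before its admission. It therefore makes an $n$th probe exactly when $G_n(\pi)$ occurs in the system without it. Apply the Mecke equation $\mathbb E\sum_{\pi\in\eta}f(\pi,\eta\setminus\{\pi\})=\int\mathbb Ef(\pi,\eta)\,\nu(d\pi)$; see [10, Chapter 4]. ∎

## 3 Exponential and Constant Service Times

In this section we obtain two exact constants. We use the Harris–FKG inequality [10, Theorem 20.4]: two events of a Poisson process are nonnegatively correlated if both are increasing on one part of the underlying space and decreasing on its complement. Let $x_i$ and $a_i$ be the mean measures of the probe times and admission times at server $i$.

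The first theorem shows that, under the assumptions of [11], no protocol improves on slow uniform retrials.

**Theorem 1.** *For exponential service, $\kappa_N(\rho)=1/(1-\rho)$ for all $N\ge1$ and $0<\rho<1$. The scheme with $d_1=d_2=1$ is stable and costs at most $(1+\theta/N)/(1-\rho)$.*

**Proof.** Generate completions by independent rate-one Poisson ticks at the servers. A server is busy exactly when it has received a probe since its last tick, or since time zero if it has had no tick. By induction over the planned probes in time order, adding customers or removing ticks can only enlarge the set of probes made and the sets of busy times.

Consequently $G_n(\pi)$ is nonpositively correlated with the idleness of any server at any time. Summing Lemma 1 over $n$ gives
$$a_i(dt)\le y_i(t)\,x_i(dt).\tag{2}$$
The function $y_i$ is positive and continuous, with $y_i(0)=1$ and $dy_i=(1-y_i)\,dt-a_i(dt)$. Hence
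$$x_i[0,T]\ge\int_0^T\frac{a_i(dt)}{y_i(t)}=\int_0^T\Big(\frac1{y_i(t)}-1\Big)dt-\ln y_i(T).$$
Drop the nonnegative term $-\ln y_i(T)$, sum over $i$, and apply Jensen's inequality with (1). The cost is at least $(1/\delta-1)/\rho=1/\delta$.

For $d_1=d_2=1$, let $B$ be the number of busy servers and $Q$ the total orbit size. Put $L=B+Q$ and $u=\rho N-B$, and let $R=\rho N+\theta Q$ be the probe rate. The generator $\mathcal A$ satisfies
$$\mathcal AL=u,\qquad \mathcal AL^2=2Lu+2\rho N-u,\qquad \mathcal AQ=\rho N-R(\delta+u/N).$$
For $V=\theta L^2+2NQ+[\theta+2\rho N(1-\theta)]L$, it follows that
$$\mathcal AV=2\rho N(N+\theta)-2N\delta R-2\theta u^2.$$
Dynkin's formula applies because $L$ is bounded by the number of arrivals. It gives $\mathbb EL(T)^2=O(T)$, and hence stability. Since $V$ is bounded below, it also bounds the long-run average of $\mathbb ER$ by $\rho(N+\theta)/\delta$. Divide by $\rho N$ and let $\theta\to0$. ∎

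With constant service the system is no longer monotone, but it is conditionally monotone for one unit of time.

**Theorem 2.** *For constant service and $0<\rho<1$, we have $\kappa_N(\rho)\ge\rho^{-1}\ln(1/\delta)$ for every $N$, with equality in the limit $N\to\infty$.*

**Proof.** Fix $t$, and let $\zeta$ be the set of customers admitted by time $t$. For a finite set $\zeta'$, consider the system fed by $\zeta'$ alone. Let $H(\zeta')$ be the set of plans whose entries up to time $t$ all meet busy servers in that system.

A subset $\zeta'\subset\eta$ equals $\zeta$ exactly when that system admits all of $\zeta'$ by time $t$ and $\eta\setminus\zeta'\subset H(\zeta')$. By the Mecke equation for tuples of distinct points, given $\zeta$ the remaining customers form a Poisson process with intensity $\nu$ restricted to $H(\zeta)$.

Work under this conditional law. No service begun after $t$ ends by $t+1$. Thus, on $(t,t+1]$, the probes made and the busy times increase with the remaining customers. Let $z(w)$ be the probability that server $i$ receives no probe in $(t,w)$, and let $\tilde x_i$ be the conditional mean measure of probes. Applying Lemma 1 and Harris–FKG to the first probe at $i$ after $t$ gives $-dz\le z\,d\tilde x_i$, as in (2). Hence $z(t+1)\ge\exp(-\tilde x_i(t,t+1])$.

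A server that receives no probe for one unit of time is idle. Jensen's inequality removes the conditioning and gives
$$y_i(t+1)\ge\exp(-x_i(t,t+1]).$$
Averaging over $i$ and $t$, and using Jensen's inequality and (1), proves the lower bound.

For the upper bound, take $N\ge2$ and $\rho'=(1+\varepsilon)\rho<1$. Start a round every $1+\varepsilon$ time units. Each customer then waiting probes one uniform server after a uniform delay in $(0,\varepsilon)$.

Let $q$ be the number waiting per server at the start of a round. Its increment has variance at most $2/N$ and mean $\rho'-g(q)$, where $g(q)=1-(1-1/N)^{Nq}$. Define $q_N$ by $g(q_N)=\rho'$, and put $\phi(q)=(q-q_N)(g(q)-\rho')\ge0$. Since $0<g'<3/2$, the drift of $(q-q_N)^2$ is at most $2/N-\phi(q)/2$.

This proves stability and bounds the long-run average of $\mathbb E\phi(q)$ by $4/N$. For each $a>0$, we have $\phi(q)\ge c_a(q-q_N)$ when $q\ge q_N+a$, with $c_a>0$ independent of $N$. The cost is therefore at most $(q_N+o(1))/\rho'$ as $N\to\infty$. Finally, $q_N\to-\ln(1-\rho')$, and $\varepsilon$ is arbitrary. ∎

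## 4 Lower Bounds for Finitely Many Service Values

In this section and the next, service takes the values $s_1,\dots,s_k>0$ with probabilities $p_1,\dots,p_k>0$, where $k\ge2$ and $p\cdot s=1$. We assume that, for some $c_0>0$ and $\tau\ge k-1$,
$$|m\cdot s|\ge c_0|m|^{-\tau}\qquad\text{for all }m\in\mathbb Z^k\setminus\{0\}.\tag{3}$$
The vector $s$ is *badly approximable* if (3) holds with $\tau=k-1$. Put
$$\sigma=\frac{k-1}{\tau-k+2}.$$
Positive constants $c,C$ depend only on $s,p,\tau,c_0$. The parameter $W$ is always assumed sufficiently large.

### 4.1 The lattice of completion times

For $m\in\mathbb R^k$, define
$$t(m)=m\cdot s,\qquad \xi(m)=m-t(m)p.$$
The map $(t,\xi)$ is a linear isomorphism onto $\mathbb R\times s^\perp$. Write $\xi_1$ for the first coordinate of $\xi$.

A service of length $s_j$ begun at time $t(m)$ ends at $t(m+e_j)$, where $e_j$ is the $j$th unit vector. Since $\sum_jp_j\xi(e_j)=0$, the *position* $\xi$ performs a centered random walk while a server works without interruption.

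**Lemma 2.** *Let $\ell=c_0(2W)^{-\tau}$ and $h=CW^{-\sigma}$, for a suitable $C$.*

*(a) Distinct $m,m'\in\mathbb Z^k$ with $|t(m)-t(m')|\le\ell$ satisfy $|\xi(m)-\xi(m')|>W$.*

*(b) Every closed interval of length $h$ contains $t(m)$ for some $m\in\mathbb Z^k$ with $|\xi(m)|\le W$.*

*(c) At most $Caa'W^{k-2}$ integer points have $|\xi(m)|\le3W$, with $t(m)$ and $\xi_1(m)$ in given intervals of lengths $a,a'\ge1$.*

**Proof.** In (a), condition (3) gives $|m-m'|\ge2W$. Hence $|\xi(m-m')|\ge2W-\ell>W$.

For (b), apply (a) with a parameter $w$ in place of $W$. The symmetric convex body $\{|t|\le c_0(2w)^{-\tau},\ |\xi|\le w\}$ contains no nonzero integer point, and its volume is $cw^{k-1-\tau}$. Minkowski's second theorem bounds the product of its successive minima by $2^k$ divided by its volume. All the minima are at least one, so the largest satisfies $\lambda_k\le Cw^{\tau-k+1}$.

By rounding coordinates with respect to $k$ independent integer vectors, every translate of the body dilated by $k\lambda_k$ contains an integer point. This dilate lies in $\{|t|\le Cw^{-(k-1)},\ |\xi|\le Cw^{\tau-k+2}\}$. Choose $w$ so that the last bound equals $W$, and translate in the $t$ direction.

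For (c), place a unit cube at each point and compare volumes. ∎

The next lemma says that no short interval far in the future is likely to contain a completion. Let $S_1,S_2,\dots$ be independent service times, and let $U=\sum_{n\ge0}\mathbb P(S_1+\dots+S_n\in\cdot)$.

**Lemma 3.** *If $W^2/2\le a\le W^2$, then $U[a,a+\ell]\le CW^{-(k-1)}$.*

**Proof.** Each $m\in\mathbb Z_+^k$ with $t(m)\in[a,a+\ell]$ contributes a multinomial probability with $n=\sum_jm_j\asymp W^2$ trials. Stirling's formula and Pinsker's inequality bound it by
$$Cn^{-(k-1)/2}\exp(-c|m-np|^2/n).$$
Since $\xi(m)=\xi(m-np)$, this is at most $CW^{-(k-1)}\exp(-c|\xi(m)/W|^2)$. By Lemma 2(a), the points $\xi(m)/W$ are more than one apart. The exponential factors therefore have bounded sum. ∎

### 4.2 The lower bounds

The following theorem allows arbitrary dependence between the servers.

**Theorem 3.** *Under (3), for all sufficiently small $\delta$, uniformly in $N$,*
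$$\kappa_N(\rho)\ge c\,\delta^{-(k-1)/(\tau+2)}.$$
*For any bounded service law and $1/2\le\rho<1$, every stable clockless protocol costs at least $1/(64\delta)$.*

**Proof.** In each case we call certain admissions in $[0,T]$ *regular*, and find $u>0$ such that:

(i) the mean number of other admissions is at most $NT/4+o(T)$;

(ii) for each $n$, the mean number of regular admissions made by an $n$th probe is at most $u\rho NT$.

For $\rho\ge1/2$, these facts and stability imply that on average at least $\rho NT/4-o(T)$ customers are admitted after more than $1/(4u)$ probes. The cost is then at least $1/(16u)$.

**Case one (general protocols).** Choose $W$ so that $\delta=s_{\min}\ell/(16W^2)$. Thus $W\asymp\delta^{-1/(\tau+2)}$. For $W^2\le t\le T$, let $F_{i,t}$ be the event that server $i$ is idle at $t$ and has total idle time at most $\ell$ in $[t-W^2,t]$. For other $t$, let it be empty. An admission at $(t,i)$ is regular if $F_{i,t}$ occurs.

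Cut time into intervals of length $W^2$. Each contains at most $2W^2/s_{\min}$ admissions at a given server. Except for the first, an interval can contain an irregular admission only if it and its predecessor together contain more than $\ell$ idle time before $T$. By (1), the mean number of irregular admissions is at most
$$\frac{2W^2}{s_{\min}}\Big(N+\frac{2\delta NT+o(T)}{\ell}\Big)=\frac{NT}4+o(T).$$
This proves (i).

Next, condition on the residual service time $\omega\in[0,s_{\max}]$ of server $i$ at time $t-W^2$. Its unused service times are still i.i.d. On $F_{i,t}$, one of their partial sums lies in $[W^2-\omega-\ell,\,W^2-\omega]$. Lemma 3 gives
$$\mathbb P(F_{i,t})\le u:=CW^{-(k-1)}.$$
Deleting a customer admitted at $t$ does not change $F_{i,t}$, and $\nu\{t_n\le T\}\le\rho NT$. Lemma 1 now proves (ii).

**Case two (clockless protocols).** Call an admission regular if its server satisfies $\int_0^Ty_i(t)\,dt\le4\delta T$. By (1), at most $N/4+o(1)$ servers fail this condition. By Wald's identity, each admits at most $T+O(1)$ customers on average. This proves (i).

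For (ii), bound the integrand in Lemma 1 by $y_{i_n}(t_n)$. Fix the plan relative to the arrival time, and integrate over the arrival time first. This gives (ii) with $u=4\delta$. ∎

## 5 A Matching Protocol

In this section we build a sparse timetable on which a server can work almost continuously. We then arrange that a customer is present whenever one is needed, although most of the timetable receives few probes.

### 5.1 The timetable

Put
$$b=s_{\max}+2,\qquad v=\max_j\frac{|\xi(e_j)|}{s_j},\qquad J=\lfloor\tfrac12\log_2W\rfloor.$$
Divide time into half-open *slots* of length $b$, and group them into *blocks* of $2^J$ slots. A *frame* $[0,P)$ consists of a whole number of blocks, with $W^{\sigma+2}\le P\le2W^{\sigma+2}$.

An *epoch* is a point $m\in\mathbb Z^k$ satisfying
$$0\le t(m)<P,\qquad |\xi(m)|\le2W+v\,(t(m)-t_0),$$
where $t_0$ is the start of the block containing $t(m)$. By (3), we may identify an epoch with its time. For large $W$ we have $h\le1$, and all epochs satisfy $|\xi|<3W$. The definition ensures that
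$$m\text{ is an epoch and }t(m+e_j)\text{ is in the same block}\ \Longrightarrow\ m+e_j\text{ is an epoch}.\tag{4}$$

The *ideal server* is initially idle and begins a service at every epoch at which it is idle.

**Lemma 4.** *The ideal server's mean idle time in a frame is at most $C$.*

**Proof.** Compare it with a server that has the same service times and works in runs. A run begins at the next time $t(m)$ with $m\in\mathbb Z^k$ and $|\xi(m)|\le W$. It continues without interruption until a completion has $|\xi|>2W$.

All starts of the comparison server before $P$ are epochs. By induction, the corresponding starts of the ideal server are no later, so the ideal server has no more idle time.

By Lemma 2(b), each run is preceded by at most $h$ idle time. By Kolmogorov's maximal inequality, each run lasts at least $cW^2$ with conditional probability at least $1/2$. The mean number of runs begun in the frame is therefore at most $CP/W^2$. The mean idle time is at most $ChP/W^2\le C$. ∎

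### 5.2 The customers' roles

The timetable has $O(W^{k-1})$ epochs per unit time. Sending order $\log W$ customers to every epoch would fill it reliably, but would lose a logarithm. We avoid this by letting reserve customers learn the server's approximate position from failed probes.

For $0\le r\le J$, divide each block into *nodes of level $r$*, each consisting of $2^r$ consecutive slots. The nodes of a block form a binary tree.

Also divide $[-3W,3W)$ into $n_r=\lceil2^{r/2}\rceil$ equal *cells of level $r$*. For a cell $\Gamma$, let $\Gamma^+$ be its union with its neighbors. Every cell has width at least $3W^{3/4}$, which exceeds $vb2^J$.

Each node $I$ of level $r$ offers the following weighted *roles*.

- If $I$ begins its block, it offers one role of weight $1$. The customer *stands by* in $I$, probing at every epoch of $I$.
- Otherwise it offers a role $(I,\Gamma,K)$ of weight $2^{-r}$ for each cell $\Gamma$ of level $r$ and each slot $K$ of the preceding node of level $r$. The customer first *tests*, probing at the epochs of $K$ with $\xi_1\notin\Gamma^+$. If not admitted, it stands by in $I$, probing at the epochs of $I$ with $\xi_1\in\Gamma^+$.

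The total weight $\Lambda$ in a frame satisfies
$$P/b\le\Lambda\le\sum_r\frac{Pn_r}{b2^r}\le CP.$$

At the start of a frame, each waiting customer independently chooses a uniform server and a role with probability proportional to its weight. It probes only that server during the frame. At each epoch, testers go first, in decreasing order of level. Standby customers follow, in increasing order of level. Ties are broken at random. New arrivals and unsuccessful customers wait for the next frame.

To realize this order, execute a probe of epoch $m$ at time
$$(1+\varepsilon)t(m)+\varepsilon s_{\min}u$$
after the frame starts, where $u$ is uniform on a subinterval of $(0,1)$ assigned to its priority. A service of length $s_j$ then ends before all probes of epochs at or after $t(m)+s_j$. There are finitely many epochs, so for small $\varepsilon$ it ends after all probes of earlier epochs, and different epochs do not interleave.

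The real system thus follows the nominal description exactly. Start a new frame every $P+b$ time units, so that all servers are idle at its start. This defines a protocol in the sense of Section 2.

### 5.3 Two estimates for one frame

Suppose that $Q$ customers take part in a frame. The first estimate shows that a constant number of customers per service suffices.

**Lemma 5.** *There is a constant $q_*$ such that, if $Q\ge q_*NP$, any given server agrees with the ideal server throughout the frame with probability at least $1-W^{-\sigma-2}$.*

**Proof.** Fix a block and $z\in[-3W,3W)$. Call a customer of this server and block a *$z$-customer* if its role has no test or its cell contains $z$. Let $Z_I$ count the $z$-customers of node $I$. For each $I$, the relevant roles have total weight one.

A slot contains at most $d=\lceil b/s_{\min}\rceil$ ideal starts. Define
$$O_I=(d-Z_I)^+\ \text{ at level }0,\qquad O_I=(O_{I'}+O_{I''}-Z_I)^+\ \text{ above level }0,$$
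where $I',I''$ are the children of $I$. Let $\mathcal G$ be the event that $O_I=0$ at the root of every block, for every $z$.

We first show that $\mathcal G$ implies agreement. Otherwise, let $m^*$ be the first ideal start at which nobody probes. Call the ideal starts in its block, up to and including $m^*$, *demands*. Let $z$ be the value of $\xi_1$ at the first demand.

By (4), the demands follow one another without idling. They therefore satisfy $|\xi_1-z|\le vb2^J$, and so have $\xi_1\in\Gamma^+$ whenever $z\in\Gamma$. Up to $m^*$, admissions in this block occur only at demands. Hence no $z$-customer is admitted while testing, and every $z$-customer of $I$ probes at every demand in $I$ until admitted.

Say that a demand in a node $I$ of level $r$ *passes* $I$ if it is taken neither by a tester nor by a standby customer of level at most $r$. If some demand passes $I$, the priority order shows that all $Z_I$ of its $z$-customers were admitted earlier. Each took a demand in $I$ that does not pass $I$ but, when $r>0$, passes a child of $I$. By induction on the level, at most $O_I$ demands pass $I$. However, $m^*$ passes the root, which contradicts $\mathcal G$.

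To estimate $\mathbb P(\mathcal G^c)$, first replace $Q$ by a Poisson number with mean $\beta N\Lambda$. For a fixed block and $z$, the $Z_I$ are independent Poisson variables of mean $\beta$. Put
$$\gamma=\mathbb Ee^{-Z_I}=e^{-\beta(1-1/e)},$$
and let $w_r=\mathbb Ee^{O_I}-1$ at level $r$. The inequality $e^{(a-Z)^+}-1\le(e^a-1)e^{-Z}$, valid for $a,Z\ge0$, gives
$$w_0\le\gamma e^d,\qquad w_{r+1}\le\gamma(2w_r+w_r^2).$$
For large $\beta$, it follows that $w_r\le(3\gamma)^r$.

Fix the constant $\beta$ so large that also $(3\gamma)^J\le\frac12W^{-2\sigma-5}$. There are at most $P\sum_rn_r\le W^{\sigma+3}$ choices of a block and a list of cells containing $z$. Markov's inequality and a union bound give $\mathbb P(\mathcal G^c)\le\frac12W^{-\sigma-2}$.

Finally, adding customers preserves $\mathcal G$, and the Poisson number is at most $2\beta N\Lambda$ with probability at least $1/2$. For fixed $Q\ge2\beta N\Lambda$, the probability of $\mathcal G^c$ is therefore at most twice this bound. Since $\Lambda\le CP$, the lemma follows. ∎

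The second estimate holds whether or not the servers agree with the ideal server.

**Lemma 6.** *For every $Q$, the mean number of probes in the frame is at most*
$$CW^{k-1}Q\Big(1+\frac Q{NP}\Big).$$

**Proof.** Put $M=W^{k-1}$ and $q=Q/(NP)$, and fix a customer. It suffices to bound by $CMP(1+q)$ the sum, over roles, of the weight times the customer's mean number of probes in that role.

By Lemma 2(c), a level-$r$ role without a test uses at most $CM2^r$ probes. Each block has one such role per level, so these roles contribute at most $CMP$. Each test uses at most $CM$ probes, so tests contribute at most $CM\Lambda\le CMP$.

The standby part of $(I,\Gamma,K)$ uses at most $CM2^r/n_r$ probes, again by Lemma 2(c). It is reached only if the customer is not admitted in its test.

Condition on $I$, $K$ and the chosen server. In the system with this customer deleted, let $m^*$ be the first epoch of $K$ at which the server is idle before that epoch's probes. It exists by Lemma 2(b), because $h\le1$ and $b=s_{\max}+2$. It is independent of the uniform cell $\Gamma$.

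If the customer is not admitted in its test, the two systems agree through $K$. Thus either $\xi_1(m^*)\in\Gamma^+$, or another customer of level at least $r$ tests this server in $K$. The first event has probability at most $3/n_r$. Roles of level $r'$ that test in $K$ have total weight at most $n_{r'}2^{-r'}$, so the second has probability at most
$$\frac Q{N\Lambda}\sum_{r'\ge r}n_{r'}2^{-r'}\le Cq\,2^{-r/2}.$$

There are $P/(b2^r)$ nodes of level $r$, each of total weight at most $n_r$. The remaining contribution is therefore at most
$$\sum_r\frac P{b2^r}\cdot n_r\cdot C(1+q)2^{-r/2}\cdot\frac{CM2^r}{n_r}\le CMP(1+q).\qquad∎$$

### 5.4 Stability and cost

We now combine the frames.

**Theorem 4.** *Under (3), for all sufficiently small $\delta$, uniformly in $N$, there is a stable protocol of cost at most $C\delta^{-(k-1)/(\sigma+2)}$. Its long-run mean orbit size per server is at most $C/\delta$.*

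**Proof.** Choose $W$ by $\delta=C_1W^{-\sigma-2}$, with $C_1$ fixed below. Then $C_1\le\delta P\le2C_1$. Let $q_f$, $Y_f$ and $H_f$ be the numbers of participants, arrivals and admissions in frame $f$, each divided by $NP$. The Markov chain $(q_f)$ satisfies
$$q_0=0,\qquad q_{f+1}=q_f+Y_f-H_f,$$
where $NPY_f$ is Poisson with mean $\rho N(P+b)$ and $0\le H_f\le C$.

Condition on $q_f=q\ge q_*$. For one server, let $n$ be its number of admissions in the frame and $B$ their total service time. By Lemmas 4 and 5, its mean idle time in $[0,P)$ is at most $C$. Since $0\le B\le P+s_{\max}$,
$$\mathbb E|B-P|\le C,\qquad \mathbb E(B-P)^2\le CP.$$
Given the customers' choices, $n$ is a bounded stopping time for the server's service sequence. Wald's identities give $\mathbb En=\mathbb EB$ and $\mathbb E(B-n)^2=\operatorname{Var}(S_1)\,\mathbb En\le CP$. Averaging over servers and using convexity,
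$$\mathbb EH_f\ge1-C/P,\qquad \mathbb E(H_f-1)^2\le C/P.$$
These constants do not depend on $C_1$. Fixing $C_1$ large enough, we obtain for $\Delta=Y_f-H_f$
$$\mathbb E\Delta\le-\delta/2,\qquad \mathbb E\Delta^2+\mathbb E|\Delta|^3\le C\delta.\tag{5}$$

Put $\psi(q)=(q-q_*-1)^+$. Taylor's formula gives
$$\psi(q+\Delta)^3-\psi(q)^3\le3\psi(q)^2\Delta+3\psi(q)\Delta^2+|\Delta|^3.$$
Together with (5), this yields
$$\mathbb E\big[\psi(q_{f+1})^3-\psi(q_f)^3\mid q_f=q\big]\le\delta\big(C-\psi(q)^2\big).\tag{6}$$
Inequality (6) also holds for $q<q_*$, because then $\psi(q)=0$ and $\psi(q_{f+1})\le|Y_f-1|$, while $\mathbb E|Y_f-1|^3\le C\delta$.

Summing (6) shows that $\mathbb Eq_f=O(f^{1/3})$, which proves stability. It also bounds the long-run average of $\mathbb Eq_f^2$ by $C$. By Lemma 6, the cost is at most $CW^{k-1}$, as required. Finally, the orbit size per server during frame $f$ is at most $P(q_f+Y_f)$, whose long-run mean is at most $CP\le C/\delta$. ∎

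When $\tau=k-1$ we have $\sigma=k-1$, and the two bounds meet.

**Theorem 5.** *Let service take $k\ge2$ values with positive probabilities. If $s$ is badly approximable, there are constants $c,C,\delta_0>0$, depending only on the service law, such that for all $N\ge1$ and $0<1-\rho\le\delta_0$,*
$$c\,(1-\rho)^{-\frac{k-1}{k+1}}\le\kappa_N(\rho)\le C\,(1-\rho)^{-\frac{k-1}{k+1}}.$$
*This includes every $s$ proportional to a basis of a real number field of degree $k$.*

*For almost every direction $s/|s|$, and for every $s$ proportional to a vector of rationally independent real algebraic numbers, we have $\kappa_N(\rho)=(1-\rho)^{-\frac{k-1}{k+1}+o(1)}$ as $\rho\to1$, uniformly in $N$.*

**Proof.** The first assertion follows from Theorems 3 and 4. Scaling $s$ changes only $c_0$ in (3), so a number field basis may be taken to consist of algebraic integers. For $m\ne0$, the norm of $m\cdot s$ is then a nonzero integer, and its other $k-1$ conjugates are $O(|m|)$. This gives (3) with $\tau=k-1$.

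In the last two cases, (3) holds for every $\tau>k-1$, by the Borel–Cantelli lemma and by Schmidt's theorem [13], respectively. Apply Theorems 3 and 4 and let $\tau\downarrow k-1$. ∎

**Remark 1.** For badly approximable $s$, an equally spaced timetable must be much denser than ours. If its spacing is $g$, the ideal server can carry load $\rho$ only if $g\lceil s_j/g\rceil-s_j\le C\delta$ for every $j$. The pigeonhole principle gives a nonzero integer vector $m$ orthogonal to $(\lceil s_j/g\rceil)_j$ with $|m|\le Cg^{-1/(k-1)}$. Then $c_0|m|^{-(k-1)}\le|m\cdot s|\le C\delta|m|$, so $1/g\ge c\delta^{-(k-1)/k}$. For service times in ratio $1:\sqrt2$, equal spacing needs at least order $\delta^{-1/2}$ epochs per unit time, while our timetable has $O(\delta^{-1/3})$.

## 6 Concluding remarks

How far the probe count of the retrial supermarket model can be improved depends on the service law. With exponential service, neither a clock nor a schedule helps. With $k\ge2$ badly approximable service values, a common clock lowers the heavy-traffic cost to order $(1-\rho)^{-(k-1)/(k+1)}$, and no further. This gain does not increase the order of the orbit size: for fixed $d_1,d_2,\theta$, Theorem 3 already forces the original scheme to keep at least order $1/(1-\rho)$ customers per server in orbit.

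The construction requires an accurate clock and exact knowledge of the service law. The lower bounds do not cover dispatcher memory, messages initiated by servers, customers who decline idle servers, or the use of orbit sizes to direct later probes. We have not determined the leading constant in Theorem 5, nor the exact order for general vectors that are not badly approximable.
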